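# Holding Costs in Continuous-Time Service Network Design: A Short Proof of Exactness and Three Corrections

Claude

*Autonomous unpublished manuscript*

Shu, Xu and Baldacci designed a dynamic discretization discovery algorithm for continuous-time service network design with holding costs. Their main theorem states that, for integer travel times and time windows, the algorithm finds an optimal solution in finitely many iterations. This paper gives a short, self-contained proof, built on one formula for waiting times and two order-preserving roundings of departure times. It needs no fully time-expanded model, no total unimodularity, and no earlier result on discretization discovery. The proof covers all feasible instances with integer time data and allows routes to revisit terminals. It applies to the algorithm after three local corrections to its January 2023 description. Small instances show that the theorem fails if any one of these corrections is omitted.

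*Key words*: service network design, holding costs, dynamic discretization discovery, dependent rounding

## 1. Introduction

A freight carrier saves vehicles by letting shipments wait for one another. When waiting has a price, the carrier must also decide where each shipment waits. The continuous-time service network design problem with holding costs (CTSNDP-HC) models both decisions.

Its input is a network $\mathcal D=(\mathcal N,\mathcal A)$ and a set $\mathcal K$ of commodities. Arc $a$ has a travel time $\tau_a\in\mathbb N_{>0}$, and each vehicle sent along it has capacity $u_a>0$ and cost $f_a>0$. Commodity $k$ has size $q^k>0$ and travels unsplit from $o^k$ to $d^k\ne o^k$ within a window $[e^k,l^k]$, where $e^k,l^k\in\mathbb N_{\ge0}$. Per unit of size, it pays $c_a^k>0$ for crossing arc $a$ and $h_i^k\ge0$ for each unit of time spent at terminal $i$. Departure times are real numbers, and the total cost is to be minimized.

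### 1.1. The exactness theorem

Shu, Xu and Baldacci (2024), hereafter SXB, solve this problem by dynamic discretization discovery (DDD). Their algorithm solves a relaxation on a small set of time points, converts the result into a feasible solution, and adds time points until the two bounds meet. Their Theorem 3 asserts that, with zero optimality tolerance, this process ends at an optimal solution.

All references to SXB concern their manuscript of January 24, 2023. I have not checked whether the journal version differs on the points raised below.

### 1.2. The printed versus the corrected algorithm

Read literally, the theorem is false. Three details of the algorithm need correction.

- **C1.** The successor of the last time point at a terminal is placed beyond the planning horizon.
- **C2.** The flow variables of the relaxation are nonnegative integers rather than binary, since a route may repeat an arc.
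- **C3.** A point inserted to correct a waiting time is capped so that it falls before the next existing point.

These corrections leave the problem and the class of instances unchanged.

### 1.3. Contributions of this paper

SXB first show, through a totally unimodular linear program, that a fully time-expanded model is exact. They map that model to their relaxation using a result of Boland et al. (2017), and check four bounding functions separately at origins, destinations and intermediate terminals. They then prove an optimality criterion and analyze the refinement. The present paper offers the following.

- A direct passage from a real-time solution to the relaxation. An average over roundings replaces the linear program, and the fully time-expanded model disappears.
- A single waiting-time formula, which removes the case distinctions and handles repeated visits. It gives both the lower bound and the progress of the refinement.
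- Three counterexamples, one for each correction.

Section 2 discusses earlier work. Section 3 reduces the problem to integer times, and §4 defines the algorithm and establishes the theorem. The counterexamples, which the proof does not use, are in §5, and §6 concludes. The three supporting proofs appear in full in §EC.1.

## 2. Related works

### 2.1. Dynamic discretization discovery methods

Boland et al. (2017) introduced DDD for the problem without holding costs. The plan of proving a lower bound, showing progress and counting time points is theirs, as is the idea of moving each departure back to the preceding time point. Marshall et al. (2021) recast the method in terms of intervals. Van Dyk and Koenemann (2023) and Helber (2026) let the discretization depend on the arc.

Helber et al. (2026, Lemma 3.2) prove in a few lines that an interval model is a relaxation, and the proof of Theorem 1 below is close to theirs in spirit. Their problem has no holding costs, its routes are elementary, and its departure times are integers by definition.

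With holding costs, the only earlier proof I know is that of SXB. The relaxation, the heuristic and the refinement studied here are all theirs. So is the observation, used in Lemma 1, that the relaxed and actual waiting times have the same total.

### 2.2. Rounding with a common threshold

Henzinger et al. (1992) round all event times of a real-time system with one common threshold. Bertsimas et al. (1999) prove integrality of polyhedra by averaging over dependent roundings. Proposition 1 applies these known ideas to the CTSNDP-HC.

## 3. Modeling the CTSNDP-HC with integer departure times

### 3.1. Solutions and waiting times

Let $H=\max_k l^k$, and let $\mathcal A^k\subseteq\mathcal A$ be the set of arcs that commodity $k$ may use. The formulas of SXB presuppose that $\mathcal A^k$ omits the arcs entering $o^k$ or leaving $d^k$. The proof works for that choice and for any other, including $\mathcal A^k=\mathcal A$. Arcs on no $o^k$–$d^k$ walk are discarded from $\mathcal A^k$. Let $\phi^k(i,j)$ be the shortest travel time from $i$ to $j$ in $\mathcal A^k$. The instance is assumed feasible, that is, $e^k+\phi^k(o^k,d^k)\le l^k$ for all $k$.

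A *leg* $(a,s)$ is a departure along arc $a$ at time $s$. A *solution* gives each commodity $k$ a sequence of legs $(a_1,s_1),\dots,(a_n,s_n)$ whose arcs form an $o^k$–$d^k$ walk in $\mathcal A^k$, called its *route*, and whose times satisfy

$$e^k\le s_1,\qquad s_m+\tau_{a_m}\le s_{m+1}\quad(m<n),\qquad s_n+\tau_{a_n}\le l^k. \tag{1}$$

It also places finitely many vehicles at pairs $(a,s)\in\mathcal A\times[0,H]$, with enough capacity at each pair for the commodities departing there.

The slacks in (1) are the waits. Put $b^k_{o^k}=-e^k$, $b^k_{d^k}=l^k$, and $b_i^k=0$ elsewhere. The total wait of $k$ at terminal $i$ is

$$\bar w_i^k=b_i^k+\sum_{(a,s)\text{ leaves }i}s-\sum_{(a,s)\text{ enters }i}(s+\tau_a)\ \ge 0, \tag{2}$$

where the sums run over the legs of $k$. Summing over $i$ gives

$$\sum_i\bar w_i^k=l^k-e^k-\sum_{(a,s)}\tau_a. \tag{3}$$

A solution pays $f_a$ per vehicle on $a$, $c_a^kq^k$ per leg of $k$ on $a$, and $\sum_{k,i}h_i^kq^k\bar w_i^k$ for holding. When there are no spare vehicles, this is the objective of SXB.

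By (1), every leg $(a,s)$ of $k$, with $a=(i,j)$, satisfies

$$E_a^k\le s\le L_a^k,\qquad\text{where}\quad E_a^k=e^k+\phi^k(o^k,i),\quad L_a^k=l^k-\tau_a-\phi^k(j,d^k). \tag{4}$$

### 3.2. Integer departure times suffice

The following observation is used twice.

**Observation 1** *Suppose that, for each pair $(a,s)$, all legs and vehicles at that pair are moved together to some time on the same arc. Then the vehicle and flow costs do not change. The capacity inequality at each new pair is a sum of old ones, so it still holds. The same is true of any homogeneous linear inequality between leg counts and vehicle counts whose coefficients do not depend on time.*

**Proposition 1** *For every solution there is a solution with the same routes, integer times, and no greater cost.*

Proof. See §EC.1.1. □

## 4. Exactness of the algorithm

This section defines the three components of the algorithm of SXB and marks where C1–C3 enter.

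### 4.1. The relaxation

A *discretization* $\mathcal T$ consists of sets $\mathcal T_i\subseteq\{0,\dots,H\}$, $i\in\mathcal N$, such that $0\in\mathcal T_i$, $e^k\in\mathcal T_{o^k}$ and $l^k\in\mathcal T_{d^k}$. Define

$$\rho_i(s)=\max\{t\in\mathcal T_i:t\le s\},\qquad \vec t_i(t)=\min\{t'\in\mathcal T_i\cup\{H+1\}:t'>t\}.$$

The use of $H+1$ is correction C1.

The *partial network* has a node $(i,t)$ for each $t\in\mathcal T_i$, and a *holding arc* from each node to the next one at the same terminal. For $a=(i,j)$ and $t\in\mathcal T_i$, it has a *service arc* $\alpha=(a,t)$ from $(i,t)$ to $(j,\rho_j(t+\tau_a))$. This arc inherits the data of $a$, and $t_\alpha=t$ is its *label*. It is *available* to $k$ if $a\in\mathcal A^k$ and $\rho_i(E_a^k)\le t\le L_a^k$. In that case, put

$$\vartheta_\alpha^k=\max\{t,E_a^k\},\qquad
\xi_\alpha^k=\begin{cases}\min\{\vec t_i(t),L_a^k\},&\vec t_i(t)\ge t+2,\\ \min\{t,L_a^k\},&\vec t_i(t)=t+1.\end{cases} \tag{5}$$

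The variables are nonnegative integer flows $x^k$ (correction C2), nonnegative integer vehicle counts $y_\alpha$, and real waiting times $w_i^k\ge0$. For vectors $p$ and $r$ indexed by service arcs, the counterpart of (2) is

$$W_i^k(p,r)=b_i^k+\sum_{\alpha\text{ leaves }i}p_\alpha x_\alpha^k-\sum_{\alpha\text{ enters }i}(r_\alpha+\tau_\alpha)x_\alpha^k. \tag{6}$$

Throughout, $\alpha$ ranges over service arcs, and $x_\alpha^k=0$ if $\alpha$ is not available to $k$. For $a\in\mathcal A^k$, let $\mathcal K_a^k$ be the set of commodities $k'$ with $a\in\mathcal A^{k'}$ and either $E_a^k>L_a^{k'}$ or $E_a^{k'}>L_a^k$. The relaxation $R(\mathcal T)$ is

$$\min\ \sum_\alpha f_\alpha y_\alpha+\sum_{k,\alpha}c_\alpha^kq^kx_\alpha^k+\sum_{k,i}h_i^kq^kw_i^k$$

subject to the following constraints, for all applicable $k$, $i$ and $\alpha=(a,t)$:

$$x^k\text{ is a unit flow from }(o^k,e^k)\text{ to }(d^k,l^k)\text{ in the partial network}, \tag{7}$$

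$$\sum_k q^kx_\alpha^k\le u_ay_\alpha, \tag{8}$$

$$\lceil q^k/u_a\rceil\,u_ax_\alpha^k+\sum_{k'\in\mathcal K_a^k}q^{k'}x_\alpha^{k'}\le u_ay_\alpha, \tag{9}$$

$$W_i^k(\vartheta^k,\xi^k)\le w_i^k\le W_i^k(\xi^k,\vartheta^k), \tag{10}$$

$$\sum_iw_i^k=l^k-e^k-\sum_\alpha\tau_\alpha x_\alpha^k. \tag{11}$$

Apart from C1 and C2, this is model (19)–(23) of SXB with their inequalities (25) and their variable elimination. Their two other bounding functions are $\psi=\vartheta+\tau$ and $\delta=\xi+\tau$. Their remaining strengthenings are implied by (7) and (11).

**Theorem 1** *For every discretization $\mathcal T$ and every solution of the CTSNDP-HC, the model $R(\mathcal T)$ has a feasible point of no greater cost.*

Proof. See §EC.1.2. □

In particular, $R(\mathcal T)$ is feasible. Its minimum is attained, because (7) and (11) leave finitely many choices of $x$, and for each there is a least feasible $y$ and a compact set of feasible $w$.

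### 4.2. Computing a feasible solution

Given a feasible point $(x,y,w)$, the heuristic extracts from each flow $x^k$ a walk from $(o^k,e^k)$ to $(d^k,l^k)$, whose service arcs give the route of $k$. It ties together the legs that use the same service arc. It then solves a linear program that minimizes the holding cost subject to (1) and to tied legs departing together. While this program is infeasible, it drops a tie; the choice of tie plays no role in the proof. Finally, it buys the vehicles that each tied group needs.

By (11), each route has travel time at most $l^k-e^k$. The program without ties is therefore feasible, so the heuristic always returns a solution.

### 4.3. Refining the discretization

Put $\theta_i^k=W_i^k((t_\alpha)_\alpha,\vartheta^k)$. For each $k$ and each service arc $\alpha=(a,t)$ with $a=(i,j)$ and $x_\alpha^k>0$, the two refinement strategies of SXB propose the following *candidates*.

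(i) The point $t+\tau_a$, for $\mathcal T_j$.

(ii) If $0\le\theta_i^k<w_i^k$, the following point, for $\mathcal T_i$:

$$\min\Big\{t+\max\{1,\lfloor (w_i^k-\theta_i^k)/2\rfloor\},\ \vec t_i(t)-1\Big\}. \tag{12}$$

The cap $\vec t_i(t)-1$ is correction C3. Every candidate is an integer in $[0,H]$, because $t+\tau_a\le L_a^k+\tau_a\le H$ and $t\le\vec t_i(t)-1\le H$. A candidate is *new* if it is not yet in the set for which it is proposed.

**Lemma 1** *If a feasible point of $R(\mathcal T)$ of cost $z$ yields no new candidate, then the heuristic returns a solution of cost at most $z$.*

Proof. See §EC.1.3. □

### 4.4. Convergence and optimality

**Algorithm 1** (zero optimality tolerance). Start from the smallest discretization, and repeat the following steps.

1. Solve $R(\mathcal T)$, and call its optimal value $LB$.
2. Run the heuristic on the optimal point. Let $UB$ be the cost of the best solution found so far.
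3. If $UB\le LB$, return that solution.
4. Otherwise, add one or more new candidates to $\mathcal T$.

Step 4 permits any selection, including that of SXB. (I read their limit of $|\mathcal K|/5$ additional lengthened arcs as allowing at least one, as their §4.5 requires.)

By Lemma 1, a new candidate exists whenever Step 4 is reached. Each $\mathcal T_i$ contains $0$ and can gain at most $H$ points, so Step 4 is executed at most $|\mathcal N|H$ times. The returned solution costs $UB\le LB$, and by Theorem 1 no solution costs less than $LB$. This proves the main theorem.

**Theorem 2** *On every feasible CTSNDP-HC instance with integer travel times and time windows, Algorithm 1, which is the algorithm of SXB with corrections C1–C3, stops within $|\mathcal N|H+1$ iterations. The solution it returns is optimal among all solutions with real departure times.*

## 5. Necessity of the corrections

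Each instance below defeats the printed algorithm, and still does so if only the other two corrections are made. Unless stated otherwise, $\tau=c=f=u=q=1$.

### 5.1. The last time point

For the last point $t$ of $\mathcal T_i$, equation (16) of SXB sets $\vec t_i(t)=M_i$, where $M_i=\max_k\{l^k-\phi^k(i,d^k)\}$. Since $M_i\ge L_a^k$ for arcs $a$ leaving $i$, their definition and C1 give the same $\xi$ unless $M_i=t+1$.

Take the path $o\to i\to d$ and one commodity with window $[0,2]$. Initially $\mathcal T_i=\{0\}$ and $M_i=1$. Without C1, the only service arc leaving $i$ has $\xi=0$, and (10) gives $w_i\le-1$. The first relaxation is infeasible, although the instance is feasible.

### 5.2. Repeated arcs

Binary flows suffice if some optimal solution repeats no arc within a route, since the proof of Theorem 1, applied to that solution, then gives values $0$ or $1$ on all service arcs. (Only the service-arc variables are meant here.) In general they do not suffice.

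Take arcs $(o,i),(i,j),(j,i),(i,d)$, and an arc $(o,d)$ with $\tau=6$ and $f=12$. One commodity travels from $o$ to $d$ in $[0,6]$, with $h=10$ at every terminal. The route $o,i,j,i,j,i,d$ never waits and costs $12$.

Initially each arc has one timed copy. A binary flow avoiding $(o,d)$ thus travels for at most $4$ time units, and by (11) it pays at least $20$ for holding. The relaxation therefore selects $(o,d)$, and the algorithm stops with $LB=UB=13$.

### 5.3. Repeated visits

If $x^k$ leaves $i$ only once, then (10) gives $w_i^k-\theta_i^k\le\xi_\alpha^k-t$, and the cap in (12) has no effect. With two departures, the uncapped rule can stall.

Take arcs $(o,i),(i,j),(j,i),(i,d),(v,i)$, each with $u=2$ and $f=100$. Let $h=2$ at $i$ and $h=3$ elsewhere. A main commodity travels from $o$ to $d$ in $[0,8]$. Six further commodities have windows of length one, which force the legs

$$((o,i),0),\quad((i,j),1),\quad((j,i),4),\quad((i,d),5),\quad((v,i),2),\quad((v,i),6).$$

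Initially $\mathcal T_i=\{0,1,3,5,7\}$, and all six service arcs have their true lengths. A seventh vehicle is too expensive, so the main commodity rides on these arcs.

In the relaxation, its flow and holding costs are at least $2+2\cdot6=14$ on the route $o,i,d$. On the route $o,i,j,i,d$ they are at least $4+2\cdot4=12$, with equality exactly when $w_i=4$ and all other waits vanish. This choice satisfies (10), since the two departures from $i$ have $\xi=3$ and $\xi=7$. It is therefore the unique optimum.

Here $\theta_i=0$ and $\theta_j=\theta_d=2$. The ties force the heuristic to pay $4+3\cdot4=16$ for the main commodity, so $UB>LB$. The uncapped candidates are $1+2$ and $5+2$, and both already belong to $\mathcal T_i$. The same iteration repeats forever.

## 6. Conclusions

For integer time data, the exactness of the corrected algorithm follows from the waiting-time formula (2). Because the formula is affine, a common rounding preserves the holding cost on average. Because it is monotone in each departure and arrival time, bounds on those times give a valid relaxation. Because its sum over terminals does not depend on the schedule, a relaxed point that triggers no refinement has the true waiting times.

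## EC.1. Proofs of the statements

### EC.1.1. Proof of Proposition 1

For $\lambda\in[0,1)$, move all legs and vehicles from time $s$ to time $\lfloor s+\lambda\rfloor$. This map is nondecreasing, fixes the integers, and commutes with adding an integer, so it preserves (1). By Observation 1, the result is a solution with the same vehicle and flow costs.

By (2), the holding cost is affine in the departure times, and $\int_0^1\lfloor s+\lambda\rfloor\,d\lambda=s$. Its average over $\lambda$ thus equals the original holding cost, so some $\lambda$ does not increase it. □

### EC.1.2. Proof of Theorem 1

By Proposition 1, assume that all times are integers. Move the legs and vehicles at each $(a,s)$, with $a=(i,j)$, to the service arc $(a,\rho_i(s))$. Let $x_\alpha^k$ and $y_\alpha$ count the legs of $k$ and the vehicles moved to $\alpha$, and keep $w=\bar w$. By Observation 1, the cost is unchanged and (8) holds. Equation (11) is (3).

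*Constraint (10).* Suppose a leg $(a,s)$ of $k$ moves to $\alpha=(a,t)$. Then $t\le s<\vec t_i(t)$ and $E_a^k\le s\le L_a^k$. Hence $\alpha$ is available to $k$ and

$$\vartheta_\alpha^k\le s\le\xi_\alpha^k.$$

When $\vec t_i(t)=t+1$, the upper bound holds because the integer $s$ must equal $t$. Substituting these bounds into (2) gives (10).

*Constraint (7).* Let $s'$ be the next departure time of $k$ after this leg, or $l^k$ if there is none. The arc $\alpha$ ends at time $\rho_j(t+\tau_a)\le\rho_j(s')$. Moreover, $e^k\le\rho_{o^k}(s_1)$ and $\rho_{d^k}(l^k)=l^k$. Holding arcs therefore join the moved legs into a walk from $(o^k,e^k)$ to $(d^k,l^k)$. Let $x^k$ count these holding arcs as well.

*Constraint (9).* By Observation 1, it suffices to check the inequality at each pair $(a,s)$ before the move. If $k$ does not depart there, it follows from the capacity inequality. If $k$ does, it does so once, at least $\lceil q^k/u_a\rceil$ vehicles are present, and by (4) no member of $\mathcal K_a^k$ departs there. □

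### EC.1.3. Proof of Lemma 1

Since no candidate of type (i) is new, every used service arc $(a,t)$ ends at time $t+\tau_a$. All arcs used by $x^k$ thus go strictly forward in time, so this integer unit flow is a single path. With the labels as departure times, these paths and the vehicles $y$ form a solution $S$.

By (4), $\vartheta_\alpha^k=t_\alpha$ whenever $x_\alpha^k>0$. Hence (2) shows that $\theta$ is the vector of waiting times of $S$. In particular $\theta\ge0$, and (3) and (11) give

$$\sum_i\theta_i^k=\sum_iw_i^k\qquad\text{for all }k. \tag{EC.1}$$

Suppose that $w_i^k>\theta_i^k$ for some $i$ and $k$. By (10),

$$0<w_i^k-\theta_i^k\le\sum_{\alpha\text{ leaves }i}(\xi_\alpha^k-t_\alpha)\,x_\alpha^k.$$

So $k$ leaves $i$ on a service arc $\alpha=(a,t)$ with $\xi_\alpha^k>t$, and (5) forces $\vec t_i(t)\ge t+2$. The candidate (12) then lies strictly between $t$ and $\vec t_i(t)$, so it is new, a contradiction.

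Thus $w\le\theta$, and (EC.1) gives $w=\theta$. Therefore $S$ costs $z$. The times of $S$ satisfy the heuristic's linear program with all ties in place, and $y_\alpha$ vehicles suffice for the group tied on $\alpha$. The heuristic consequently returns a solution of cost at most $z$. □
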